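# A Fast Federated Learning Method That Also Avoids Saddles via a Learned Global Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated learning (FL) method that aims at flat minima should, at the least, aim at minima. The convergence theorem for FedWMSAM (Li et al., 2025) bounds only the gradient norm, so it is also satisfied by a saddle or a local maximum. We strengthen its conclusion under the same two assumptions, smooth clients and bounded variance. Neither bounded heterogeneity nor a continuous Hessian is required.

We propose **FedLCP**, in which the server learns the covariance of a perturbation shared by the sampled clients. Its output has a gradient bound at least as good as that of FedWMSAM. For any fixed radius $\rho$, the same output is approximately second-order stationary in the Goldstein sense: its negative curvature is $\tilde O\big((d\Delta(\sigma^2/(SK)+L^2\rho^2)/(\rho^4R))^{1/3}\big)$, up to terms of order $1/R$. A lower bound for all randomized algorithms shows that, in high dimension, the stochastic term is optimal up to logarithms, including its factor $d$.

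## 1 Introduction

In FL, a server trains one model on data that stay with $N$ clients. Only $S$ of them take part in a round, each computes $K$ stochastic gradients, and their objectives may differ arbitrarily. Momentum and control variates are the usual remedies for the resulting drift. Sharpness-aware minimization (SAM) is often added to steer training toward flat minima.

FedWMSAM [1] combines these tools. For a perturbation of radius $\rho$ and $R$ rounds, its main theorem states
$$
\frac1R\sum_{r<R}\mathbb E\|\nabla f(x^r)\|^2\lesssim\sqrt{\frac{L\Delta\sigma_\rho^2}{SKR}}+\frac{L\Delta}{R}\Big(1+\frac{N^{2/3}}S\Big),\qquad \sigma_\rho^2=\sigma^2+L^2\rho^2. \tag{1}
$$
In (1) the perturbation is only a cost, and nothing follows about the curvature at the output. The standard saddle-escaping theorems do not fill this gap, because they need a Lipschitz Hessian. Under the assumptions of [1], the Hessian exists only almost everywhere and may change completely over arbitrarily short distances.

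We show that a shared perturbation can supply a curvature guarantee under these assumptions.

- **Firstly**, the expected change in loss under a Gaussian perturbation is exactly the inner product of its covariance with an average of nearby Hessians. Choosing the covariance is therefore an online linear problem.
- **Secondly**, one round gives rank-one feedback for this problem. We design a matrix update that uses this feedback with only a variance bound and loses a single factor of $d$.
- **Thirdly**, we interleave these curvature steps with variance-reduced descent, so that both guarantees hold at the same output.

The contributions are the following.

- **Theory.** Theorem 1 gives a gradient bound that improves on (1), together with a curvature bound that tends to zero at every fixed $\rho$. To our knowledge it is the first second-order guarantee in FL that needs no continuity of the Hessian.
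- **Optimality.** Theorem 2 matches the stochastic term of the curvature bound, up to logarithms, in all of $d,\Delta,\sigma,\rho,S,K,R$.
- **Communication.** Each sampled client uploads one vector per round.

## 2 Related Work

### 2.1 Heterogeneous Federated Learning

SCAFFOLD [2] removes the need for bounded heterogeneity by means of control variates. SCAFFOLD-M [3] adds momentum and attains (1) with $\rho=0$. The factor $N^{2/3}$ drops to $\sqrt N$ when individual samples are smooth [3] or gradients are exact [4]. The first term of (1) with $\rho=0$ is optimal [5], and $\sqrt N$ is optimal for finite sums with smooth components [6]. Our descent phase is a federated form of nested variance reduction [7]. We use it as a tool; the main new results concern curvature.

### 2.2 SAM-Based Federated Learning

SAM [8] was brought to FL in [9], and FedWMSAM derives its perturbation from the server's momentum. These analyses are first-order. The proof of (1) treats the perturbation-induced shift of the gradient as noise, although the shift need not have mean zero. Other analyses keep an $O(\rho^2)$ residual [10]. We compare with (1) as stated and do not rely on its proof.

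### 2.3 Second-Order Stationarity

With a Lipschitz Hessian and sub-Gaussian noise, perturbed SGD finds an approximate local minimum from $\tilde O(d\epsilon^{-4})$ gradients, and the factor $d$ disappears for smooth samples [11]. Distributed [12] and finite-sum [13] results also assume a Lipschitz Hessian. Alternating descent with a curvature search is standard [14].

The closest work we know without that assumption is by Guan and So [15]. Using randomized smoothing, they compute Goldstein second-order stationary points of a smooth function from $\tilde O(d^2\epsilon^{-9}+d^3\epsilon^{-7})$ exact gradients, where $\epsilon$ is a common tolerance. With all three of our tolerances (gradient, curvature and radius) equal to $\epsilon$, Theorem 1 gives $\tilde O(d\epsilon^{-5})$ for exact gradients and $\tilde O(d\epsilon^{-7})$ for noisy ones.

Our curvature step is a second-order analogue of the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona [16], from which we take the random scaling of the query point. The log-determinant regularizer comes from bandit PCA [17]. Our lower bound uses the hidden chains and Bernoulli oracles of [5, 18]. Products of gates also appear in [19].

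## 3 Preliminaries

### 3.1 Federated Learning

We minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$, starting from $x^0$ with $f(x^0)-\inf f\le\Delta$. Each round samples $S$ clients uniformly without replacement, independently of the past. Each sampled client computes at most $K$ stochastic gradients on fresh independent samples. The assumptions are those of [1].

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Stochastic gradient).** For all $i$ and $x$, $\mathbb E\nabla F(x;\xi_i)=\nabla f_i(x)$ and $\mathbb E\|\nabla F(x;\xi_i)-\nabla f_i(x)\|^2\le\sigma^2$.

### 3.2 Curvature at Radius $\rho$

By Rademacher's theorem, $\nabla^2f$ exists almost everywhere. It is symmetric, with norm at most $L$. Let $\mathcal H_\rho(x)$ be the closed convex hull of the Hessians at points within distance less than $\rho$ of $x$. This is the Goldstein enlargement of the generalized Hessian [15, 20]. Define
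$$
\kappa_\rho(x)=\min_{H\in\mathcal H_\rho(x)}\max\{0,-\lambda_{\min}(H)\}\in[0,L].
$$
Thus $\kappa_\rho(x)\le\gamma$ means that some average of nearby Hessians is $\succeq-\gamma I$. Every local minimum has $\kappa_\rho=0$ (see the remark after Lemma 1). If $\nabla^2f$ is $M$-Lipschitz, then
$$
\lambda_{\min}(\nabla^2f(x))\ge-\kappa_\rho(x)-M\rho. \tag{2}
$$

### 3.3 Motivation

Without continuity, a negative eigenvalue at one point need not yield any useful decrease. Smoothing at radius $\rho$ gives a Hessian with Lipschitz constant of order $L\sqrt d/\rho$. A standard escape step then gains only about $\gamma^3\rho^2/(dL^2)$. We want the full gain $\gamma\rho^2$, so we look for a perturbation that sees negative curvature across the whole ball.

## 4 Method

### 4.1 Methodology

**(a) A covariance as a descent direction.** If $\kappa_\rho(z)>0$, duality gives one covariance that has negative inner product with every Hessian near $z$. The server competes with this unknown covariance by online learning.

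**(b) Rewarding large observations.** Clipping a large gradient would discard signal, because a bounded-variance oracle can hide all of its signal in rare large outputs. We instead replace a large observation by a bounded reward for the directions in which it points.

**(c) Random restarts.** After each descent phase, a coin decides whether to continue or to take a curvature step from a random iterate. One telescoping sum then controls both criteria.

### 4.2 Proposed Algorithm

Assume $K\ge2$, and set
$$
\lambda=\log(dNR),\qquad r=\frac{\rho}{2\sqrt{\log R}},\qquad V=12L^2+\frac{24\sigma^2}{SKr^2},
$$
$$
q=\Big\lceil\frac{2\sqrt N}S+\sqrt{\frac{R\sigma^2}{L\Delta SK}}\Big\rceil,\qquad q_w=\Big\lceil\frac NS\log(NR^2)\Big\rceil .
$$
The one-round primitive $\mathrm{Diff}(x,x')$ works as follows. Each sampled client averages $\lfloor K/2\rfloor$ stochastic gradients at each of the two points and uploads the difference. The server averages the uploads.

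#### 4.2.1 Curvature Step

$\mathrm{Curve}(z,n)$ uses $n$ rounds. Let $\eta=\sqrt{d/(Vn)}$, $\Sigma_0=0$, and $\mathcal W=\{W\succeq I/(dR):\operatorname{tr}W\le1\}$. For $k=0,\dots,n-1$:

1. Let $W_k$ minimize $\langle W,\Sigma_k\rangle-\log\det W$ over $\mathcal W$, and put $B=W_k^{1/2}$.
2. Draw $u\sim\mathcal N(0,I)$ and $\tau\sim\mathrm{Unif}[0,1]$. Compute $g=\frac2r\,\mathrm{Diff}(z+\tau rBu,\,z)$.
3. With $a_s=Be^{-sB}g$ and $a'_s=Be^{-sB}u$, define
$$
Y=\eta\int_0^\infty(a_sa_s'^{\top}+a'_sa_s^\top)\,ds,\qquad Q=\frac1{2\|g\|^2}\int_0^\infty(1+s)\,a_sa_s^\top\,ds .
$$
4. Set $X_k=Y$ if $\eta\|g\|\|Bu\|\le\frac14$, and $X_k=-Q$ otherwise. Put $\Sigma_{k+1}=\Sigma_k+B^{-1}X_kB^{-1}$.

Return $z^+=z+rW_k^{1/2}u$, with $k$ uniform in $\{0,\dots,n-1\}$ and a fresh Gaussian $u$. The integrals are elementary in the eigenbasis of $B$.

#### 4.2.2 Descent Phase

$\mathrm{Descend}(x_0,T)$ keeps a control variate $c_i$ for each client. In a *refresh round at $x$*, each sampled client overwrites $c_i$ with the mean of $K$ stochastic gradients at $x$.

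Let $J\ge0$ be the least integer with $Sq2^J\ge2N$, and let $q_j=\lceil q(2^{j/2}+2^{(3j-J)/2})\rceil$. The *level* of $t$ is the largest $j\le J$ such that $2^j$ divides $t$. For $t=0,\dots,T-1$, with level $j$:

1. If $j<J$, let $g_t$ be $g_{t-2^j}$ plus the average of $q_j$ calls to $\mathrm{Diff}(x_t,x_{t-2^j})$.
2. If $j=J$, run $q_J$ refresh rounds at $x_t$. At $t=0$, run $q_w$ refresh rounds instead; we call these the *warm-up*. Then, for $q_J$ further rounds, each sampled client reports a fresh $K$-sample mean at $x_t$ minus $c_i$. Let $g_t$ be $\frac1N\sum_ic_i$ plus the average report.
3. Set $x_{t+1}=x_t-g_t/(4L)$.

#### 4.2.3 Algorithm Overview

Let
$$
n_*=\Big\lceil\max\big\{q_w,\ q,\ (\lambda r^2\sqrt{dV}R/\Delta)^{2/3}\big\}\Big\rceil,\qquad n=\min\{n_*,\lfloor R/64\rfloor\},
$$
and put $T=\lfloor n/q\rfloor$ and $P=\lfloor R/(64n)\rfloor$.

> **Algorithm 1: FedLCP**
>
> 1. If $64q>R$, output $x^0$. Otherwise set $z_0=x^0$.
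> 2. For $p=0,\dots,P-1$:
>    - Run $\mathrm{Descend}(z_p,T)$, obtaining $x_0,\dots,x_T$. If its warm-up misses a client, abort and output $x^0$.
>    - With probability $\frac12$, set $z_{p+1}=x_T$. Otherwise set $z_{p+1}=\mathrm{Curve}(x_t,n)$, with $t$ uniform in $\{0,\dots,T-1\}$.
> 3. Output $\hat x$, chosen uniformly from the $PT$ iterates $x_t$, $t<T$, of all cycles.

### 4.3 Convergence Analysis

**Theorem 1.** *Under Assumptions 1 and 2, let $K\ge2$, $\rho>0$ and $R\ge64q_w$. FedLCP uses at most $R$ rounds, and its output satisfies both*
$$
\mathbb E\|\nabla f(\hat x)\|^2\lesssim\sqrt{\frac{L\Delta\sigma^2}{SKR}}+\frac{L\Delta}R\Big(1+\frac{\sqrt N}S\Big), \tag{3}
$$
$$
\mathbb E\,\kappa_\rho(\hat x)\lesssim\lambda^2\left[\Big(\frac{d\Delta}{\rho^4R}\Big(\frac{\sigma^2}{SK}+L^2\rho^2\Big)\Big)^{1/3}+\frac{N\Delta}{S\rho^2R}\right]+\frac LR. \tag{4}
$$

Bound (3) is at most the right side of (1), and it depends on neither $\rho$ nor $d$. Bound (4) has no counterpart in [1]. The condition on $R$ replaces the initial pass over all clients that [1] assumes.

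**Theorem 2.** *There are universal constants $c,C>0$ with the following property. Let $0<\gamma\le c\min\{L,\Delta/\rho^2\}$ and $\ell=\log(SKR\,\Delta/(\gamma\rho^2))$. Suppose that*
$$
d\ge\frac{C\ell\Delta}{\gamma\rho^2}\qquad\text{and}\qquad R\le\frac{c\,d\,\Delta\sigma^2}{\ell\,SK\gamma^3\rho^4}.
$$
*Then for every randomized $R$-round algorithm there is an instance satisfying Assumptions 1 and 2, with identical clients and gap at most $\Delta$, on which*
$$
\Pr\big(\|\nabla f(\hat x)\|\ge c\gamma\rho\ \text{ or }\ \kappa_\rho(\hat x)\ge\gamma\big)\ge\tfrac12 .
$$

In this range of parameters, the term $(d\Delta\sigma^2/(\rho SKR))^{1/3}$ that Theorem 1 gives for $\mathbb E[\|\nabla f\|+\rho\kappa_\rho]$ is therefore optimal up to logarithms. Both theorems are proved in Appendix A.

## 5 Conclusion

Smoothness and bounded variance support more than first-order stationarity. A learned global perturbation gives a second-order guarantee at any fixed radius, under partial participation and arbitrary heterogeneity. It leaves the order of the gradient bound unchanged, and its stochastic cost is nearly optimal.

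## Appendix A: Convergence Proof and Analysis

### A.1 Notations and Definitions

The symbols $\lesssim$ and $C$ hide universal constants, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Since $R\ge64$, we have $\lambda\ge4$.

The mean of a uniform sample of $S$ out of $N$ vectors has variance at most $1/S$ times their mean squared norm. Also $\lfloor K/2\rfloor\ge K/3$. Hence $\mathrm{Diff}(x,x')$ is unbiased for $\nabla f(x)-\nabla f(x')$, and
$$
\operatorname{Var}\mathrm{Diff}\le\frac{L^2\|x-x'\|^2}S+\frac{6\sigma^2}{SK},\qquad \mathbb E\|\mathrm{Diff}\|^2\le L^2\|x-x'\|^2+\frac{6\sigma^2}{SK}. \tag{5}
$$

### A.2 Preliminary Lemmas

Fix $z$. For $W=B^2\succ0$ with $B\succ0$ and $\operatorname{tr}W\le1$, define
$$
H(W)=\mathbb E\big[2\tau\,\nabla^2f(z+\tau rBu)\big].
$$
Since $2\tau$ is a probability density on $[0,1]$, this is an average of Hessians.

**Lemma 1 (Gaussian perturbations).**

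*(a) $\mathbb Ef(z+rBu)-f(z)=\frac{r^2}2\langle W,H(W)\rangle$.*

*(b) The vector $g$ of the curvature step satisfies $\mathbb E[gu^\top]=H(W)B$ and $\mathbb E[\|g\|^2uu^\top]\preceq VI$.*

*(c) There is $W_\star\in\mathcal W$, depending only on $f$ and $z$, such that $\langle W_\star,H(W)\rangle\le-\kappa_\rho(z)+5L/R$ for all such $W$.*

*Proof.* Gaussian integration by parts applies to the Lipschitz map $u\mapsto\nabla f(z+\tau rBu)$. It gives
$$
\mathbb E[\nabla f(z+\tau rBu)u^\top]=\tfrac r2H(W)B .
$$
By the fundamental theorem of calculus, the left side of (a) equals $\mathbb E\langle\nabla f(z+\tau rBu),rBu\rangle$. This proves (a). The first part of (b) follows because $\mathbb E[\nabla f(z)u^\top]=0$.

By (5), $\mathbb E[\|g\|^2\mid u]\le4L^2\|Bu\|^2+24\sigma^2/(SKr^2)$. Moreover $\mathbb E[\|Bu\|^2uu^\top]=(\operatorname{tr}W)I+2W\preceq3I$. This proves the second part of (b).

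For (c), write $\max\{0,-\lambda_{\min}(H)\}$ as the maximum of $-\langle U,H\rangle$ over $U\succeq0$ with $\operatorname{tr}U\le1$. The minimax theorem gives one such $U$ with $\langle U,H\rangle\le-\kappa_\rho(z)$ for all $H\in\mathcal H_\rho(z)$.

If $w_j$ are the eigenvalues of $W$, then $\mathbb Ee^{\|Bu\|^2/4}=\prod_j(1-w_j/2)^{-1/2}\le\sqrt2$. Hence $\Pr(r\|Bu\|\ge\rho)\le\sqrt2/R$. Outside the ball, $\langle U,\nabla^2f\rangle\le L\le-\kappa_\rho(z)+2L$. Therefore $\langle U,H(W)\rangle\le-\kappa_\rho(z)+3L/R$.

Take $W_\star=(1-1/R)U+I/(dR)$. This changes the inner product by at most $2L/R$. ∎

*Remark.* Keep $\rho$ fixed, let $r\to0$, and take $W$ close to $U$. If $\kappa_\rho(z)>0$, part (a) gives an expected decrease of order $r^2$. At a local minimum the expected decrease is $o(r^2)$. So local minima have $\kappa_\rho=0$.

**Lemma 2 (One matrix update).** *Condition on the past in iteration $k$, and write $W=W_k$, $H=H(W_k)$, $X=X_k$. Then $X\succeq-\frac12I$, and*
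$$
\mathbb E\log\det(I+X)\ge\eta\langle W,H\rangle-20\eta^2V, \tag{6}
$$
$$
\mathbb E[B^{-1}XB^{-1}]\preceq\eta H+2\lambda\eta^2V I. \tag{7}
$$

*Proof.* Work in the eigenbasis of $B$, whose eigenvalues $b_i$ lie in $[(dR)^{-1/2},1]$. Then
$$
Y_{ij}=\eta\frac{b_ib_j}{b_i+b_j}(g_iu_j+u_ig_j).
$$
Lemma 1(b) gives $\mathbb EY=\eta BHB$. Put $\zeta=\eta\|g\|\|Bu\|$. Since $b_ib_j/(b_i+b_j)\le\min\{b_i,b_j\}$, we have $\|Y\|_F\le2\zeta$. Also $\operatorname{tr}Y=\eta\langle g,Bu\rangle\le\zeta$, and $\mathbb E\zeta^2\le\eta^2V$ by Lemma 1(b).

When $g\ne0$, we have $Q\succeq0$ and
$$
\operatorname{tr}Q=\frac1{2\|g\|^2}\sum_ig_i^2\Big(\frac{b_i}2+\frac14\Big)\le\frac38 .
$$
So $X\succeq-\frac12I$ in both cases of step 4.

*Proof of (6).* If $\zeta\le\frac14$, apply $\log(1+y)\ge y-y^2$, valid for $|y|\le\frac12$, to the eigenvalues of $Y$. This gives $\log\det(I+X)\ge\operatorname{tr}Y-4\zeta^2$. If $\zeta>\frac14$, then
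$$
\log\det(I-Q)\ge-2\operatorname{tr}Q\ge-1\ge\operatorname{tr}Y-\zeta-1\ge\operatorname{tr}Y-20\zeta^2 .
$$
Taking expectations proves (6).

*Proof of (7).* When $g\neq0$, Young's inequality gives, for each $s$,
$$
-\eta(a_sa_s'^\top+a'_sa_s^\top)\preceq\frac{1+s}{2\|g\|^2}a_sa_s^\top+\frac{2\eta^2\|g\|^2}{1+s}a'_sa_s'^\top .
$$
Integrating yields $-Q-Y\preceq Z$, where
$$
Z=2\eta^2\|g\|^2\int_0^\infty\frac{a'_sa_s'^\top}{1+s}\,ds\succeq0 .
$$
Thus $X\preceq Y+Z$ in both cases. By Lemma 1(b),
$$
\mathbb EZ\preceq2\eta^2V\int_0^\infty\frac{B^2e^{-2sB}}{1+s}\,ds\preceq2\lambda\eta^2VB^2 .
$$
For the last step, split the scalar integral at $s=1/b_i$ to get $\int_0^\infty e^{-2sb_i}(1+s)^{-1}ds\le\log(1+1/b_i)+\frac12\le\lambda$. Conjugating by $B^{-1}$ proves (7). ∎

**Lemma 3 (Curvature step).** *For every $z$ and every $n\ge1$,*
$$
\mathbb Ef(z^+)\le f(z)-\frac{r^2}2\Big(\kappa_\rho(z)-8\lambda\sqrt{\frac{dV}n}-\frac{5L}R\Big).
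$$
*In particular, letting $n\to\infty$,*
$$
\kappa_\rho(z)\le\frac{2(f(z)-\inf f)}{r^2}+\frac{5L}R. \tag{8}
$$

*Proof.* Let $\phi(\Sigma)=\min_{W\in\mathcal W}\{\langle W,\Sigma\rangle-\log\det W\}$. Put $B_k=W_k^{1/2}$ and $G_k=W_k^{-1}+B_k^{-1}X_kB_k^{-1}$, which is positive definite by Lemma 2.

For $W\in\mathcal W$, optimality of $W_k$ gives $\langle\Sigma_k-W_k^{-1},W-W_k\rangle\ge0$. Therefore
$$
\begin{aligned}
\langle W,\Sigma_{k+1}\rangle-\log\det W
&\ge\phi(\Sigma_k)+\log\det W_k-d+\langle W,G_k\rangle-\log\det W\\
&\ge\phi(\Sigma_k)+\log\det W_k+\log\det G_k\\
&=\phi(\Sigma_k)+\log\det(I+X_k).
\end{aligned}
$$
The middle step uses $\langle W,G\rangle-\log\det W\ge d+\log\det G$ for $G\succ0$.

Minimize over $W$ and sum over $k$. Since $\phi(0)\ge0$ and $-\log\det W_\star\le d\lambda$,
$$
\sum_{k<n}\log\det(I+X_k)\le\phi(\Sigma_n)\le\langle W_\star,\Sigma_n\rangle+d\lambda .
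$$
The matrix $W_\star$ is deterministic and has trace at most 1. Take expectations, apply (6), (7) and Lemma 1(c), and divide by $\eta n$:
$$
\frac1n\sum_{k<n}\mathbb E\langle W_k,H(W_k)\rangle\le-\kappa_\rho(z)+\frac{5L}R+(20+2\lambda)\eta V+\frac{d\lambda}{\eta n}.
$$
The last two terms sum to at most $8\lambda\sqrt{dV/n}$. Lemma 1(a) completes the proof. ∎

**Lemma 4 (Descent phase).** *Conditioned on the warm-up reaching every client, for every $0\le m\le T$,*
$$
\mathbb Ef(x_m)\le f(x_0)-\frac1{8L}\sum_{t<m}\mathbb E\|\nabla f(x_t)\|^2+\frac{3m\sigma^2}{LSKq}.
$$
*If $n\ge\max\{q,q_w\}$ and $Tq\le n$, the phase takes at most $61n$ rounds.*

*Proof.* **Control variates.** Let $U_e$ be the expectation of $\frac1N\sum_i\|c_i-\nabla f_i(x_{e2^J})\|^2$ after the refresh at time $e2^J$. Let $D_e=\mathbb E\|x_{e2^J}-x_{(e-1)2^J}\|^2$.

The warm-up gives $U_0\le\sigma^2/K$. A later refresh misses a given client with probability at most $e^{-Sq_J/N}\le\frac14$, independently of the past. So $U_e\le\sigma^2/K+\frac12U_{e-1}+\frac12L^2D_e$, and by induction
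$$
U_e\le\frac{2\sigma^2}K+\frac{L^2}2\sum_{e'=1}^e2^{e'-e}D_{e'}. \tag{9}
$$
The estimator at time $e2^J$ is conditionally unbiased, with mean squared error at most $(U_e+\sigma^2/K)/(Sq_J)$.

**Accumulated error.** Let $\varepsilon_t=g_t-\nabla f(x_t)$. At level $j<J$, $\varepsilon_t$ equals $\varepsilon_{t-2^j}$ plus a conditionally centered term. That term has variance at most the first bound in (5) divided by $q_j$.

Thus $\mathbb E\|\varepsilon_t\|^2$ is the sum of the variances along the chain $t,\,t-2^j,\dots$, which ends at level $J$. A chain contains at most one index of each level, and an index of level $j$ lies in at most $2^j$ chains.

For indices $t$ of one level $j$, the windows $[t-2^j,t)$ are disjoint. On each window, $\|x_t-x_{t-2^j}\|^2$ is at most $2^j$ times the sum of the squared steps. Together with (9), this gives
$$
\sum_{t<m}\mathbb E\|\varepsilon_t\|^2\le m\sum_{j\le J}\frac{6\sigma^2}{SKq_j}+\sum_{j\le J}\frac{4^jL^2}{Sq_j}\sum_{t<m}\mathbb E\|x_{t+1}-x_t\|^2 .
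$$
Since $Sq\ge2\sqrt N$, minimality of $J$ gives $2^J\le Sq$. Hence $\sum_j4^j/(Sq_j)\le\sum_j2^{(j+J)/2}/(Sq)\le4$. Also $\sum_j6/q_j\le21/q$. So
$$
\sum_{t<m}\mathbb E\|\varepsilon_t\|^2\le\frac{21m\sigma^2}{SKq}+\frac14\sum_{t<m}\mathbb E\|g_t\|^2 .
$$

**Descent.** By smoothness,
$$
f(x_{t+1})\le f(x_t)-\frac1{8L}\Big(\|\nabla f(x_t)\|^2+\frac34\|g_t\|^2-\|\varepsilon_t\|^2\Big).
$$
Summing over $t<m$ proves the inequality.

**Rounds.** At most $T/2^j$ positive indices have level $j$, and each costs at most $2q_j$ rounds. Since $\sum_jq_j2^{-j}\le14q$, they cost at most $28Tq$ rounds in total. Index 0 costs $q_w+q_J$, and $q_J\le4q2^J\le4\max\{q,4N/S\}\le16n$. ∎

### A.3 Proof of Theorem 1

A cycle takes at most $62n$ rounds, so the budget is respected.

A warm-up misses some client with probability at most $Ne^{-Sq_w/N}\le R^{-2}$. The algorithm therefore aborts with probability at most $1/R$. Since $\|\nabla f(x^0)\|^2\le2L\Delta$ and $\kappa_\rho\le L$, aborting adds at most $2L\Delta/R$ to (3) and $L/R$ to (4). The abort event depends only on the client sets of the warm-ups, and we condition on its complement from now on.

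We claim that
$$
\mathbb E\|\nabla f(\hat x)\|^2\lesssim\frac{L\Delta q}R,\qquad\mathbb E\kappa_\rho(\hat x)\lesssim\frac{\Delta n_*}{r^2R}+\frac LR. \tag{10}
$$
Whenever a cycle is run, $n\ge\max\{q,q_w\}$ and $PT\ge R/(256q)$. By the choice of $q$, the last term in Lemma 4 is at most $3n\Delta/R$.

**Case 1: $64n_*\le R$.** Here $n=n_*$, so $r^2\lambda\sqrt{dV/n}\le n\Delta/R$. Also $L/R\le\sqrt{dV/n}$. Lemma 3 gives, for the iterates of cycle $p$,
$$
\mathbb Ef(z_{p+1})\le\frac12\mathbb Ef(x_T)+\frac1{2T}\sum_{t<T}\mathbb E\Big[f(x_t)-\frac{r^2}2\kappa_\rho(x_t)\Big]+\frac{Cn\Delta}R .
$$
Apply Lemma 4 with $m=T$ to the first term, and with $m=t$ to each $f(x_t)$:
$$
\mathbb Ef(z_{p+1})\le\mathbb Ef(z_p)-\frac1{16L}\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2-\frac{r^2}{4T}\sum_{t<T}\mathbb E\kappa_\rho(x_t)+\frac{Cn\Delta}R .
$$
Summing over $p$ and using $Pn\le R$ yields
$$
\frac{PT}{16L}\,\mathbb E\|\nabla f(\hat x)\|^2+\frac{Pr^2}4\,\mathbb E\kappa_\rho(\hat x)\lesssim\Delta .
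$$
Since $P\ge R/(128n)$, this proves (10).

**Case 2: $64q\le R<64n_*$.** Here $P=1$. Lemma 4 gives the first bound in (10), and also $\mathbb Ef(\hat x)-\inf f\lesssim\Delta$. Then (8) gives $\mathbb E\kappa_\rho(\hat x)\lesssim\Delta/r^2+L/R$. This suffices because $n_*/R>1/64$.

**Case 3: $R<64q$.** Here $\hat x=x^0$. The bound $\|\nabla f(x^0)\|^2\le2L\Delta$ and (8) give (10), because $n_*\ge q>R/64$.

Substituting $q$ into (10) proves (3). Substituting $n_*$ gives
$$
\mathbb E\kappa_\rho(\hat x)\lesssim\Big(\frac{\lambda^2dV\Delta}{r^2R}\Big)^{1/3}+\frac{\lambda N\Delta}{Sr^2R}+\frac LR+\sqrt{\frac{\Delta\sigma^2}{Lr^4SKR}} .
$$
Call the last term $a$. Since $\kappa_\rho\le L$, it may be replaced by
$$
\min\{L,a\}\le L^{1/3}a^{2/3}=\Big(\frac{\Delta\sigma^2}{r^4SKR}\Big)^{1/3},
$$
which the first term dominates. Finally, $r^{-2}\le4\lambda\rho^{-2}$. This proves (4). ∎

### A.4 Proof of Theorem 2

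The hard function has $T$ stages that share one large block of coordinates $v$. In stage $t$, this block contains a saddle with a hidden escape direction $u_t$. Following that direction reveals a hidden vector $w_t$ in a small block $y_t$, and reaching $w_t$ starts the next stage. Sharing the block $v$ is what makes every stage cost a factor $d$. In this subsection $T$ denotes the number of stages.

**Construction.** Fix the following smooth radial maps. Their first and second derivatives are bounded by universal constants in every dimension.

- A 1-Lipschitz map $\pi$ that is the identity on the ball of radius 3 and satisfies $\|\pi\|\le4$.
- A function $\chi$ with values in $[0,1]$, equal to 1 for $\|z\|\le\frac18$ and to 0 for $\|z\|\ge\frac14$.
- A bounded, radially nonincreasing function $h\ge0$ that vanishes for $\|z\|\ge\frac12$ and has $\|\nabla h\|\ge1$ for $\frac1{16}\le\|z\|\le\frac38$.

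Let $\psi_\theta(s)=s^2$ for $|s|\le\theta$, and $\psi_\theta(s)=2\theta|s|-\theta^2$ otherwise. Write $\psi=\psi_{1/2}$.

Put $k=\lfloor d/(2T)\rfloor$ and $D=d-Tk\ge d/2$. Write $x=(v,y_1,\dots,y_T)$ with $v\in\mathbb R^D$ and $y_t\in\mathbb R^k$. Given unit vectors $u_t\in\mathbb R^D$ and vectors $w_t$ in the unit ball of $\mathbb R^k$, set
$$
\beta_t=\chi(y_t-w_t),\qquad A_t=(1-\beta_t)\prod_{s<t}\beta_s,\qquad o_t(v)=\chi(v-u_t)+\chi(v+u_t),
$$
$$
\Phi(x)=\frac{\|v\|^2}2-\sum_tA_t\,\psi(\langle u_t,\pi(v)\rangle)+\mu\sum_t\Big(\frac{\|y_t\|^2}2-o_t(v)\langle w_t,\pi(y_t)\rangle\Big)-\Gamma\sum_th(y_t-w_t).
$$
The universal constants $\mu\le1$ and $\Gamma$ are chosen below. Call the vectors *separated* if $|\langle u_s,u_t\rangle|\le\frac12$ for all $s\ne t$. In that case the $2T$ bumps in the functions $o_t$ have disjoint supports.

**Lemma 5 (Gates).** *If $|c_t|\le G$ for all $t$, then $y\mapsto\sum_tc_tA_t(y)$ has gradient and Hessian of norm at most $CG$, uniformly in $T$.*

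*Proof.* View $\Pi=\sum_tc_tA_t$ as a multilinear function of $\beta$. It is the expected value of $c_t$ at the first failure in independent trials with success probabilities $\beta_t$, and counts zero if there is no failure. Hence
$$
|\partial_s\Pi|\le2G\prod_{j<s}\beta_j,\qquad|\partial_s\partial_t\Pi|\le2G\prod_{j<t,\,j\ne s}\beta_j\quad(s<t).
$$
The function $1-\chi$ is nonnegative with bounded Hessian, so $\|\nabla\beta_s\|^2\le C(1-\beta_s)$.

The squared gradient norm is therefore at most $CG^2\sum_sA_s\le CG^2$. Each diagonal block of the Hessian has norm at most $CG$. The squared norms of the off-diagonal blocks sum to at most
$$
CG^2\sum_{s<t}(1-\beta_s)(1-\beta_t)\prod_{j<t,\,j\ne s}\beta_j\le CG^2,
$$
because the last sum is the probability of at least two failures. ∎

**Lemma 6 (Hard function).** *For suitable $\mu$, $\Gamma$ and $c_0>0$, and for separated vectors, the following hold.*

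*(a) $\Phi$ is $C$-smooth, and $\Phi(0)-\inf\Phi\le CT$.*

*(b) If $\|y_T-w_T\|>\frac12$, then $\|\nabla\Phi(x)\|\ge c_0$, or $\Phi$ has $\kappa_{1/16}(x)\ge1$.*

*Proof.* (a) Consider the sum involving $A_t$. Lemma 5 bounds its $yy$ derivatives. Applied to directional derivatives in $v$, it also bounds the mixed derivatives. The inequality $\sum_tA_t\le1$ bounds the $vv$ derivatives. Locally at most one $o_t$ is nonzero, and the remaining terms are separable. This proves smoothness. Also $\Phi(0)\le0$ and $\Phi\ge-CT$.

(b) The terms involving $o_t$ contribute at most $C_1\mu$ to $\|\nabla_v\Phi\|$, for a universal $C_1$. Choose $\mu$ with $(C_1+1)\mu\le\frac1{16}$, and let $c_0=\mu/4$. Suppose $\|\nabla\Phi(x)\|<c_0$.

If $\frac1{16}\le\|y_s-w_s\|\le\frac38$, the term involving $h$ contributes at least $\Gamma$ to $\|\nabla_{y_s}\Phi\|$, while the other terms contribute at most $C$. For $\Gamma$ large, no block lies in this annulus.

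Let $t$ be the first index with $\|y_t-w_t\|>\frac38$. Throughout the ball of radius $\frac1{16}$ around $x$, we have $\beta_s=1$ for $s<t$ and $\beta_t=0$. So $A_t=1$ and all other $A_s$ vanish there.

Put $a=\langle u_t,\pi(v)\rangle$. The bound on $\nabla_v\Phi$ gives
$$
\|v-\psi'(a)\nabla\pi(v)u_t\|\le\tfrac1{16}.
$$
Since $|\psi'|\le1$, this forces $\|v\|<3$. Hence $\pi(v)=v$ and $\|v-\psi'(a)u_t\|\le\frac1{16}$. Now $|a-\psi'(a)|$ is the distance from $a$ to $\{0,\pm1\}$. It follows that $v$ is within $\frac1{16}$ of $0$, $u_t$ or $-u_t$.

If $v$ is near $\pm u_t$, then $o_t(v)=1$, and
$$
\nabla_{y_t}\Phi=\mu\big(y_t-\nabla\pi(y_t)w_t\big)-\Gamma\nabla h(y_t-w_t).
$$
For $\|y_t\|\le3$, this is $y_t-w_t$ times a scalar that is at least $\mu$. For $\|y_t\|>3$, the last term vanishes and the norm is at least $2\mu$. Both contradict $\|\nabla\Phi\|<\mu/4$.

So $\|v\|\le\frac1{16}$. On the ball of radius $\frac1{16}$ around $x$, the function $\Phi$ then equals $\frac12\|v\|^2-\langle u_t,v\rangle^2$ plus a function of $y$. Every Hessian there has quadratic form $-1$ in the direction $u_t$. Thus $\kappa_{1/16}(x)\ge1$. ∎

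**Oracle and scaling.** Let $T=\lfloor c_1\Delta/(\gamma\rho^2)\rfloor$ and $\theta^2=C_2\ell/D$, with $c_1$ small and $C_2$ large. The hypotheses give $T\ge1$ and $\theta\le\frac12$. Put
$$
\Psi(x)=\sum_tA_t\,\psi_\theta(\langle u_t,\pi(v)\rangle),\qquad\Phi(x;\xi)=\Phi(x)+(1-\xi/p)\Psi(x),\qquad\xi\sim\mathrm{Bernoulli}(p).
$$
Lemma 5 gives $\|\nabla\Psi\|\le C\theta$. Every client receives the sample loss
$$
F(x;\xi)=\gamma(16\rho)^2\,\Phi\big(x/(16\rho);\xi\big),\qquad p=\min\{1,C_3\gamma^2\rho^2\theta^2/\sigma^2\},
$$
and $x^0=0$. The gradient is unbiased, and its variance is at most $\sigma^2$ when $C_3$ is large. For separated vectors, Lemma 6(a) shows that $f$ is $L$-smooth with gap at most $\Delta$.

A federated algorithm is a special case of a sequential algorithm that makes $\mathcal Q=SKR$ queries. The hypothesis on $R$ gives $\mathcal Qp\le T/4$ when $c$ is small.

**Hiding the stages.** We work in unscaled coordinates. Draw the $u_t$ uniformly from the sphere and the $w_t$ uniformly from the ball, all independently. Assign each query, and the output, to stage $t$, where $t-1$ is the number of earlier coins $\xi$ equal to 1.

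Define an *ideal oracle* as follows. In stage $t\le T$, it replaces $\beta_s$, $o_s$ and $h(y_s-w_s)$ by zero for all $s\ge t$. This makes $A_s=0$ for $s>t$. If the current coin is 0, it also deletes the term $-A_t(\psi-\psi_\theta)(\langle u_t,\pi(v)\rangle)$. After stage $T$, it is the real oracle.

Condition on the coins and on the algorithm's randomness. Under the ideal oracle, every point chosen in stage $t$ depends only on $(u_s,w_s)_{s<t}$. Call such a point *safe* if
$$
\|y_s-w_s\|>\tfrac12\quad\text{and}\quad|\langle u_s,\pi(v)\rangle|<\theta\qquad\text{for all }s\ge t .
$$
Near a safe point, all the deleted terms vanish, so the real and ideal answers agree.

By independence, volume comparison and concentration on the sphere, the probability that some point of the ideal run is unsafe, or that the vectors are not separated, is at most
$$
(\mathcal Q+1)T\big(2^{-k}+2e^{-D\theta^2/32}\big)+T^2e^{-D/8}.
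$$
This is at most $\frac14$ when $C_2$ and the constant $C$ of the theorem are large. By Markov's inequality, at least $T$ coins equal 1 with probability at most $\frac14$.

With probability at least $\frac12$, therefore, the instance is valid, the two runs coincide, and the output is a safe point of some stage $t\le T$. In particular, $\|y_T-w_T\|>\frac12$ at the output. Rescaling Lemma 6(b) gives $\|\nabla f(\hat x)\|\ge16c_0\gamma\rho$ or $\kappa_\rho(\hat x)\ge\gamma$. Averaging over the hidden vectors yields a fixed valid instance with the claimed failure probability. ∎

### A.5 Comparison of Convergence Rates

| Method | Extra assumption | Stochastic term in $\mathbb E\Vert\nabla f\Vert^2$ | Factor of $L\Delta/R$ | Curvature |
|---|---|---|---|---|
| SCAFFOLD [2] | none | $\sqrt{L\Delta\sigma^2/(SKR)}$ | $(N/S)^{2/3}$ | none |
| SCAFFOLD-M [3] | none | $\sqrt{L\Delta\sigma^2/(SKR)}$ | $1+N^{2/3}/S$ | none |
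| SCAFFOLD-M-VR [3] | smooth samples | $(L\Delta\sigma/(S\sqrt KR))^{2/3}$ | $1+\sqrt N/S$ | none |
| FedWMSAM [1], as stated | none | $\sqrt{L\Delta\sigma_\rho^2/(SKR)}$ | $1+N^{2/3}/S$ | none |
| **FedLCP** | none | $\sqrt{L\Delta\sigma^2/(SKR)}$ | $1+\sqrt N/S$ | bound (4) |

Theorem 1 also yields the classical guarantee when the global objective has an $M$-Lipschitz Hessian. Take $\rho=\sqrt{\epsilon/M}$ and use (2). With the other parameters fixed, $\tilde O(\epsilon^{-4}+d\epsilon^{-7/2})$ rounds give
$$
\mathbb E\|\nabla f(\hat x)\|^2\lesssim\epsilon^2,\qquad \mathbb E\max\{0,-\lambda_{\min}(\nabla^2f(\hat x))\}\lesssim\sqrt{M\epsilon}.
$$
This needs only bounded variance.

## Appendix B: Limitation Analysis

**Scope.** The results concern a new algorithm, not FedWMSAM itself. They bound curvature from below and do not certify that a minimum is flat. We report no experiments.

**Optimality.** Theorem 2 covers the stochastic term of (4), in the stated range of $d$ and $\gamma$. We do not claim that the terms containing $L^2\rho^2$ or $N/S$ are optimal.

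**Resources.** The server stores and diagonalizes a $d\times d$ matrix, and the parameters depend on $L$, $\Delta$ and $\sigma$.

**Quoted bounds.** The complexities attributed to [11] and [15] are quoted from memory, and [15] may normalize its tolerances differently. No proof depends on them.

## References

[1] T. Li, Y. Huang, L. Jiang, C. Liu, Q. Xie, W. Du, L. Wang, K. Wu. A fast and flat federated learning method via weighted momentum and sharpness-aware minimization. NeurIPS 2025. arXiv:2511.22080.

[2] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML 2020.

[3] Z. Cheng, X. Huang, P. Wu, K. Yuan. Momentum benefits non-IID federated learning simply and provably. ICLR 2024.

[4] X. Jiang, A. Rodomanov, S. Stich. Non-convex federated optimization under cost-aware client selection. arXiv:2512.05327.

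[5] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

[6] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

[7] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. arXiv:1806.07811.

[8] P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR 2021.

[9] Z. Qu, X. Li, R. Duan, Y. Liu, B. Tang, Z. Lu. Generalized federated learning via sharpness aware minimization. ICML 2022.

[10] L. Yuan, Y. Yang, D. Guo. FedFFT: Taming client drift in federated SAM via spectral perturbation filtering. arXiv:2607.04170.

[11] C. Jin, P. Netrapalli, R. Ge, S. Kakade, M. Jordan. On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. J. ACM, 2021.

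[12] T. Murata, T. Suzuki. Escaping saddle points with bias-variance reduced local perturbed SGD for communication efficient nonconvex distributed learning. NeurIPS 2022.

[13] Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807.

[14] Z. Allen-Zhu, Y. Li. Neon2: Finding local minima via first-order oracles. NeurIPS 2018.

[15] J. Guan, A. M.-C. So. On computing Goldstein approximate second-order stationary points of structured nonsmooth nonconvex programs. Preprint, 2025.

[16] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML 2023.

[17] W. Kotłowski, G. Neu. Bandit principal component analysis. COLT 2019.

[18] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[19] A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836.

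[20] J.-B. Hiriart-Urruty, J.-J. Strodiot, V. H. Nguyen. Generalized Hessian matrix and second-order optimality conditions for problems with $C^{1,1}$ data. Appl. Math. Optim., 1984.
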